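\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Range}{\mathrm{Range}}

\title{Convergence of Randomized Iterative Methods\\ from the Length of One Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiang and Zhang proved by matrix integrals that each step of the Gaussian block
Kaczmarz method reduces the mean squared error at least by the factor
$1-1/(m\kappa)$. We obtain their theorem from one chain of scalar inequalities
for the length of the step, without estimating the iteration matrix. The same
lines give the factor $1-l/(m\kappa)$ for block size $l$ and cover uniform
sampling. The results for column methods and symmetric systems follow by
substitution.
\end{abstract}

\section{Introduction}

Many solvers for a large consistent linear system
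\begin{equation}\label{eq:system}
 Ax=b, \qquad A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m,
\end{equation}
work with a few random equations or unknowns at a time. Building on the work of
Gower and Richt\'arik \cite{GR}, Xiang and Zhang \cite{XZ} wrote sixteen such
methods in the form
\begin{equation}\label{eq:scheme}
 x^{k+1}=x^k+ZE^{\dag}Y^T(b-Ax^k), \qquad E=Y^TAZ.
\end{equation}
Here $Y$ and $Z$ are random matrices with $l\leqslant\min\{m,n\}$ columns, and
$E^\dag$ is the pseudoinverse of $E$. For a solution $x^*$ of
\eqref{eq:system}, the error $e^k=x^k-x^*$ satisfies $e^{k+1}=T_k\cdots T_0e^0$,
where $T_k=I-ZE^\dag Y^TA$ is the iteration matrix of step $k$. We write
$\|v\|$ for the Euclidean norm, and $\|v\|_M^2=v^TMv$ when $M$ is symmetric
positive definite (\textsc{spd}).

The main result of their paper \cite[Theorem 2]{XZ} concerns a Gaussian $Y$ and
$Z=GA^TY$, where $G$ is \textsc{spd} and $A$ has full column rank. It states that
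\begin{equation}\label{eq:XZ}
 \E[\|e^{k+1}\|_{G^{-1}}^2]
 \leqslant\Big(1-\frac1{m\kappa}\Big)\E[\|e^{k}\|_{G^{-1}}^2]
 \leqslant\Big(1-\frac1{m\kappa}\Big)^{k+1}\|e^{0}\|_{G^{-1}}^2,
\end{equation}
with $\kappa$ the condition number of $G^{1/2}A^TAG^{1/2}$. Their Theorem 3 and
Corollary 2 are the analogues for column methods and for \textsc{spd} systems.

We prove these results by the following observation. A step cancels the
component of the residual in a random $l$-dimensional subspace. On average this
component carries the fraction $l/m$ of the squared residual, so the step must
be long. By Pythagoras' theorem, the squared length of the step is exactly the
decrease of the squared error.

Section 2 recalls the schemes. Section 3 reviews the earlier arguments and then
gives the proof, which uses no result from the references. Section 4 contains an
example in which the bound is attained.

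\section{Iterative schemes}

The initial guess $x^0$ is fixed, and $A$ has full column rank unless we say
otherwise. Each step draws a matrix $\Omega$ with $l$ columns, independently of
the earlier steps. In \emph{Gaussian sampling} its entries are independent
$N(0,1)$ variables. In \emph{uniform sampling} it consists of $l$ distinct
columns of the identity, all choices being equally likely. In both cases
$\Omega$ has rank $l$ almost surely.

Table \ref{tab:schemes} lists the row methods (type \textsc{k}), the column
methods (type \textsc{c}) and the methods for \textsc{spd} $A$ (type
\textsc{s}). The weight $G$ is \textsc{spd}, of order $n$ for type \textsc{k}
and of order $m$ for type \textsc{c}. The schemes numbered 1 and 2 have $l=1$,
and K1--K4 and C1--C4 have $G=I$.

\begin{table}[!htbp]
\centering
\caption{\label{tab:schemes}The sixteen schemes, with the labels of \cite{XZ}}
\begin{tabular}{llllll}\hline
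Type & Size of $\Omega$ & $Y$ & $Z$ & Uniform & Gaussian\\ \hline
\textsc{k} & $m\times l$ & $\Omega$ & $GA^T\Omega$ & K1, K3, K5 & K2, K4, K6\\
\textsc{c} & $n\times l$ & $GA\Omega$ & $\Omega$ & C1, C3, C5 & C2, C4, C6\\
\textsc{s} & $n\times l$ & $\Omega$ & $\Omega$ & S1, S3 & S2, S4\\ \hline
\end{tabular}
\end{table}

For type \textsc{k}, put $y=E^\dag\Omega^T(b-Ax^k)$. Then
$Ey=\Omega^T(b-Ax^k)$. This holds even when $E=\Omega^TAGA^T\Omega$ is singular,
because the right-hand side lies in $\Range(\Omega^TA)=\Range(E)$. Hence
\eqref{eq:scheme} gives
\begin{equation}\label{eq:step}
 d:=e^{k+1}-e^k=GA^T\Omega y, \qquad \Omega^TAe^{k+1}=0 .
\end{equation}
This is the ``random linear solve'' form of the method \cite[(2.5)]{GR}, and it
is all that we need to know about the step.

\section{Convergence analysis}

\subsection{Convergence results using the iteration matrix or a trial step}

The proof of \eqref{eq:XZ} in \cite{XZ} bounds the mean iteration matrix. It
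integrates the normalized outer product of $\mathrm{vec}(\Omega)$, takes a
partial trace, and passes from the Frobenius norm to the spectral norm. It then
bounds $E^{-1}$ in the semidefinite order, transforms each $T_k$ into an
orthogonal projector, and averages the product of these projectors factor by
factor. A remark in \cite{XZ} shortens the integration for $l=1$, $G=I$, by
averaging the rank-one projector over the sphere. To extend that remark to
\eqref{eq:XZ}, one needs the transformation of $T_k$ again, and a comparison of
the block projector with a rank-one projector.

The mean iteration matrix is also the object of
\cite{GR,RN,DR}. For $l=1$, the Gaussian bound of \cite{GR} carries a factor
$2/\pi$ and does not give \eqref{eq:XZ} when $m=n$ and $\kappa=1$. For $G=I$ and
$\kappa\leqslant\exp(m/4)/3$, Rebrova and Needell \cite[Theorem 2.1]{RN} derive
the factor $1-l/(15m\kappa)$ from Gaussian tail estimates. Derezi\'nski and
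Rebrova \cite{DR} use concentration inequalities to get bounds that involve the
whole spectrum. These are often much sharper than \eqref{eq:XZ}, and we do not
reprove them.

A second route comes from optimization. For a strongly convex function on
$\mathbb{R}^n$ with condition number $\kappa$, Stich, M\"uller and G\"artner
\cite{SMG} obtain the factor $1-1/(n\kappa)$ for random line search. Kozak,
Becker, Doostan and Tenorio \cite[Corollary 1]{KBDT} obtain $1-l/(n\kappa)$ for
gradient steps in random subspaces, also under the Polyak--\L{}ojasiewicz
inequality. The factors in the theorems below can be assembled from their
result, so the contribution of this note is the proof. For type \textsc{k}, that
route goes through the dual problem of \cite{SDA}. One identifies the error with
the dual gap and the step with an exact subspace maximization. One then compares
the step with a trial gradient step, tunes the step size in the descent lemma,
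and verifies the Polyak--\L{}ojasiewicz inequality for the dual function.

The argument below needs no estimate of $T_k$ or $E^{-1}$, no matrix inequality,
no dual problem and no trial step. Its two ingredients are classical. Bounding
the step from below and applying Pythagoras' theorem is the plan of Strohmer and
Vershynin \cite{SV} for single rows. The closest version that we know is that of
Needell and Tropp \cite[Lemma 2.1]{NT} for blocks of rows, which uses the
singular values of the pseudoinverse of a block. The identity \eqref{eq:mean}
for a random subspace is the one behind \cite{KBDT}.

\subsection{Convergence analysis using the step length}

We begin with type \textsc{k}. Let $\alpha$ and $\beta$ be the smallest and the
largest eigenvalue of $G^{1/2}A^TAG^{1/2}$, so that $\kappa=\beta/\alpha$ and
\begin{equation}\label{eq:kappa}
 \alpha\|v\|_{G^{-1}}^2\leqslant\|Av\|^2\leqslant\beta\|v\|_{G^{-1}}^2
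 \qquad(v\in\mathbb{R}^n).
\end{equation}

Let $Q$ be the orthogonal projector of $\mathbb{R}^m$ onto $\Range(\Omega)$.
Unlike $T_k$, it involves neither $A$ nor $G$, and
\begin{equation}\label{eq:mean}
 \E[\|Qw\|^2]=\frac lm\,\|w\|^2 \qquad(w\in\mathbb{R}^m).
\end{equation}
Indeed, for Gaussian sampling the mean is the same for all unit vectors $w$, by
orthogonal invariance, and the sum of $\|Qw\|^2$ over an orthonormal basis is
$\mathrm{trace}(Q)=l$. For uniform sampling, $Q$ keeps each coordinate with
probability $l/m$.

Now we use \eqref{eq:step} twice. It gives $QAe^{k+1}=0$, and it gives
$d^TG^{-1}e^{k+1}=y^T\Omega^TAe^{k+1}=0$. Since $e^k=e^{k+1}-d$, these two facts
yield, respectively, the first and the last equality in
\begin{equation}\label{eq:chain}
 \|QAe^k\|^2=\|QAd\|^2\leqslant\|Ad\|^2\leqslant\beta\|d\|_{G^{-1}}^2
 =\beta\big(\|e^k\|_{G^{-1}}^2-\|e^{k+1}\|_{G^{-1}}^2\big).
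\end{equation}
As $\Omega$ is independent of $e^k$, by \eqref{eq:mean} and \eqref{eq:kappa} the
left end has mean
$$
 \frac lm\,\E[\|Ae^k\|^2]\geqslant\frac{l\alpha}{m}\,\E[\|e^k\|_{G^{-1}}^2].
$$
Dividing by $\beta$, rearranging and iterating, we have proved the following
theorem. It contains \eqref{eq:XZ}, because $l\geqslant1$.

\begin{theorem}\label{thm:K}
Each of the schemes K1--K6 satisfies, for all $k\geqslant0$,
$$
 \E[\|e^{k+1}\|_{G^{-1}}^2]\leqslant\rho\,\E[\|e^{k}\|_{G^{-1}}^2]
 \leqslant\rho^{k+1}\|e^0\|_{G^{-1}}^2,
 \qquad \rho=1-\frac{l}{m\kappa}<1,
$$
where $\kappa$ is the condition number of $G^{1/2}A^TAG^{1/2}$.
\end{theorem}

{\bf Remarks}. The proof allows three extensions, which are not used later.

(1) The matrix $A$ may have any rank $r\geqslant1$, as in \cite{SDA}. Since
$\mathbb{R}^n=\mathrm{Null}(A)\oplus\Range(GA^T)$, we can choose the solution
$x^*$ with $e^0\in\Range(GA^T)$. By \eqref{eq:step}, every $e^k$ stays in this
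subspace. There \eqref{eq:kappa} holds with $\alpha$ the smallest nonzero
eigenvalue, and the proof is unchanged.

(2) For Gaussian sampling with $l\leqslant r$, the number $m$ in $\rho$ may be
replaced by $r$. Let the columns of $U$ be an orthonormal basis of $\Range(A)$.
The iterates are those for the $r$ equations $U^TAx=U^Tb$ with the Gaussian
matrix $U^T\Omega$, and $\kappa$ is the same.

(3) No iteration matrix has to exist. Let $\mathcal{D}$ be a closed convex set
containing $x^*$, with $A$ of full column rank. Take for $x^{k+1}$ the point of
$\{x\in\mathcal{D}:\Omega^TAx=\Omega^Tb\}$ nearest to $x^k$ in the
$G^{-1}$-norm. Then $QAe^{k+1}=0$ and $d^TG^{-1}e^{k+1}\leqslant0$. The last
equality in \eqref{eq:chain} becomes ``$\leqslant$'', and the bound still holds.

\medskip

Type \textsc{c} needs no further estimate. Put $\widehat G=A^TGA$, and apply the
type-\textsc{k} scheme with weight $\widehat G^{-1}$ to the $n$ equations
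$\widehat Gx=A^TGb$, whose solution is $x^*$. The result is
$$
 x^{k+1}=x^k+\Omega(\Omega^T\widehat G\Omega)^\dag\Omega^TA^TG(b-Ax^k),
$$
which is the type-\textsc{c} scheme for \eqref{eq:system}. The matrix that
defines $\kappa$ becomes
$\widehat G^{-1/2}\widehat G^2\widehat G^{-1/2}=\widehat G$. Thus Theorem
\ref{thm:K} gives the next statement.

\begin{theorem}\label{thm:C}
Each of the schemes C1--C6 satisfies
$$
 \E[\|e^{k+1}\|_{\widehat G}^2]\leqslant\rho\,\E[\|e^{k}\|_{\widehat G}^2]
 \leqslant\rho^{k+1}\|e^0\|_{\widehat G}^2,
 \qquad \rho=1-\frac{l}{n\kappa},
$$
where $\kappa$ is the condition number of $A^TGA$.
\end{theorem}

For \textsc{spd} $A$, type \textsc{s} is type \textsc{k} with $G=A^{-1}$, as
observed in \cite{GR,XZ}. In this case $G^{1/2}A^TAG^{1/2}=A$.

\begin{corollary}\label{cor:S}
Each of the schemes S1--S4 satisfies
$$
 \E[\|e^{k+1}\|_A^2]\leqslant\rho\,\E[\|e^{k}\|_A^2]
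 \leqslant\rho^{k+1}\|e^0\|_A^2,
 \qquad \rho=1-\frac{l}{n\kappa},
$$
where $\kappa$ is the condition number of $A$.
\end{corollary}

These two statements contain Theorem 3 and Corollary 2 of \cite{XZ}, in which
the vector $T_k\cdots T_0e^0$ is denoted by $e^k$.

\section{An example}

Take a type-\textsc{k} scheme with $A=G=I_m$. Then $\kappa=1$ and $d=-Qe^k$, so
equality holds throughout \eqref{eq:chain} and
$$
 \E[\|e^k\|^2]=\Big(1-\frac lm\Big)^k\|e^0\|^2 .
$$
The factor in Theorem \ref{thm:K} is therefore attained for all
$l\leqslant m$, with either sampling. In this example the first step of the
theorem says that $\E[\|Qe^0\|^2]\geqslant(l/m)\|e^0\|^2$. So the only fact about
the distribution of $\Omega$ that the proof uses is itself a special case of
the theorem.

\section{Conclusion}

The convergence theorem of Xiang and Zhang follows from the chain
\eqref{eq:chain} and the symmetry identity \eqref{eq:mean}. The proof treats all
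sixteen schemes together and gains the block size $l$ in the rate. It sees only
the extreme eigenvalues. When the spectrum decays quickly, the finer analysis of
\cite{DR} gives better rates.

\end{document}
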